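\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}

\begin{document}
\title{Asymptotically Sharp Neuron Counts of ReLU Networks\\ with Skip Connections for Quadratic Maps\\ and Nondegenerate Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many neurons a ReLU network, with arbitrary skip connections and real weights, needs to approximate a fixed polynomial map uniformly on a cube with error $\eps\to0$. For every quadratic map, we show that the answer is $(\rho/2+o(1))\log_2(1/\eps)$, where $\rho$ is the noncommutative rank of the Hessians of its components. For a polynomial in $d$ variables whose Hessian determinant is not identically zero, the answer is $(d/2+o(1))\log_2(1/\eps)$, whatever the degree. The latter is also an upper bound for every polynomial map on $\R^d$. In particular, the exact number of neurons per bit of accuracy is $k^2$ for the product of two $k\times k$ matrices and $3$ for the cross product. The upper bounds come from a perturbed sawtooth function whose neurons read the digits of one variable and, at the same time, multiply a whole vector by them.
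\end{abstract}

\section{Introduction}
Much of the approximation theory of ReLU deep neural networks (DNNs) rests on one construction. Using the sawtooth functions of Telgarsky~\cite{Tel}, Yarotsky~\cite{Yar} approximated $x^2$, and hence $xy$ and every polynomial, with error $\eps$ and $O(\log(1/\eps))$ neurons. This is the starting point for results on analytic functions~\cite{EW}, smooth functions~\cite{EPGB,LSYZ,Nag} and matrix operations~\cite{KPRS}. Counting linear regions shows that the order $\log(1/\eps)$ is optimal~\cite{LS,SS,Yar}. What remains is the factor in front of $\log_2(1/\eps)$, which we call the number of neurons per bit. It determines the base of the exponential convergence rate.

He, Li and Xu~\cite{HLX} identified the networks for $x^2$ and $xy$ with hierarchical basis interpolants and used this to tighten the error bounds. Their estimates amount to $3/2$ neurons per bit for $x^2$, to $9/2$ for $xy$, and to $6(p-1)\binom{p+d}{d}$ for a polynomial of degree $p$ in $d$ variables. They also proved that a $C^3$ function which is a series of sawtooth functions must be quadratic. Related rigidity results were obtained by Huang and Zhang~\cite{HZ}. This suggests that one sawtooth can do the work of only one squaring. Indeed, the usual constructions spend a separate subnetwork on each multiplication, so their constants grow with the arithmetic complexity of the target.

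In this paper, we show that arithmetic complexity does not enter the leading term when all skip connections are allowed. Every polynomial map on $\R^d$ needs at most $d/2$ neurons per bit, which is the cost of $x_1^2+\dots+x_d^2$. This is sharp if some linear combination of the components has a nonsingular Hessian at some point. For quadratic maps, the vector-valued versions of $x^2$ and $xy$, we determine the constant without any nondegeneracy assumption. It is half the noncommutative rank of the Hessians, and it can exceed the cost of every scalar combination of the components. These results count neurons only. They hold for a fixed map as $\eps\to0$, with no restriction on the size of the weights.

Several known ideas enter the proofs. The lower bound combines region counting with a volume estimate in the spirit of operator scaling~\cite{GGOW} and of Gressman's work on affine curvature~\cite{Gre}. The upper bound uses bit extraction~\cite{BMM}, multiplication by single bits~\cite{LS,SS}, and the packing of numbers at separated scales. It also uses the device of Winograd~\cite{Win} and Pan~\cite{Pan} of merging products and removing the cross terms cheaply. The main difficulty is that no constant factor may be lost. Standard bit extraction already takes two neurons per bit, and the standard repair of its exceptional set takes several copies of the network~\cite{LSYZ,Nag}.

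Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:low} proves the lower bound. Section~\ref{sec:mult} constructs the multiplication networks. Section~\ref{sec:main} derives the sharp counts and gives examples, and Section~\ref{sec:end} closes with some open questions.

\section{Preliminary results}\label{sec:pre}
In this section, we introduce the networks and the rank that governs their size.

\subsection{ReLU DNNs with arbitrary skip connections}
A \emph{network with $n$ neurons} computes
\begin{equation}\label{eq:net}
h_i=\relu\big(\theta^i(x,h_1,\dots,h_{i-1})\big)\quad(1\le i\le n),\qquad
F(x)=\theta^{n+1}(x,h_1,\dots,h_n),
\end{equation}
where $\theta^1,\dots,\theta^n$ are scalar affine functions and $\theta^{n+1}$ is an affine map. This includes the plain and the ResNet-type networks of width $N$ and depth $L$ in~\cite{HLX}, with $n=NL$. For a polynomial map $P=(P_1,\dots,P_q):\R^d\to\R^q$, let $n_\eps(P)$ be the least $n$ for which some network satisfies $\|F(x)-P(x)\|_\infty\le\eps$ on $[-1,1]^d$.

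Affine operations are free in this model, and neuron counts add when networks are composed or run in parallel. An absolute value costs one neuron, and so does the maximum or minimum of two numbers. The function $\clip(z)=\relu(z)-\relu(z-1)$ costs two. A product with a bit costs one:
\begin{equation}\label{eq:gate}
bv=\relu\big(v+R(2b-1)\big)-Rb,\qquad b\in\{0,1\},\quad |v|\le R.
\end{equation}
The following standard tool is too expensive for the main computation. We will apply it only to relatively short integers.

\begin{lemma}\label{lem:int}
For $J,w\ge1$ and $R>0$, there is a network with $(w+2)(J+1)$ neurons that maps $(y,v)$ to $(S,Sv)$ whenever $S\in\Z$, $|S|<2^J$, $|y-S|\le1/4$ and $v\in[-R,R]^w$.
\end{lemma}
\begin{proof}
Put $y_J=y+2^J$. For $j=J,\dots,0$, set $b_j=\clip(2(y_j-2^j)+3/2)$ and $y_{j-1}=y_j-2^jb_j$. By induction, the $b_j$ are the binary digits of $S+2^J$. Now apply \eqref{eq:gate} to each $b_j$ and each component of $v$.
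\end{proof}

\subsection{The noncommutative rank of the Hessians}
The \emph{noncommutative rank} of a family $\mathcal H$ of real $d\times d$ matrices is
\begin{equation}\label{eq:rho}
\rho(\mathcal H)=\min\{\codim U+\codim W:\ U^THW=0\text{ for all }H\in\mathcal H\},
\end{equation}
where $U$ and $W$ are subspaces of $\R^d$. It is at most $d$, and at least the rank of any linear combination of members of $\mathcal H$. For symmetric matrices we may assume $U\subseteq W$, because the pair $(U\cap W,U+W)$ is admissible and has the same sum of codimensions. We use the following published characterization.

\begin{lemma}[\cite{FR,IQS}]\label{lem:blow}
For real $d\times d$ matrices $H_1,\dots,H_q$, there are $s\ge1$ and real $s\times s$ matrices $X_1,\dots,X_q$ such that $\sum_iH_i\otimes X_i$ has rank $s\,\rho(\{H_1,\dots,H_q\})$.
\end{lemma}

For a polynomial map $P$, define
\[
\rho_-(P)=\max_{x\in\R^d}\rho\big(\{\nabla^2P_i(x):i\le q\}\big),\qquad
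\rho_+(P)=\rho\big(\{\nabla^2P_i(x):i\le q,\ x\in\R^d\}\big).
\]
Then $\rho_-(P)\le\rho_+(P)\le d$, and the two ranks agree if $P$ is quadratic.

\section{A lower bound for polynomial maps}\label{sec:low}
We bound the volume of a convex set on which $P$ is nearly affine.

\begin{theorem}\label{thm:low}
For every polynomial map $P$, there is a constant $C_P$ such that
\[
n_\eps(P)\ge\tfrac12\rho_-(P)\log_2(1/\eps)-C_P\qquad(0<\eps<1).
\]
\end{theorem}
\begin{proof}
We may assume $\rho=\rho_-(P)\ge1$. The positive constants $c,C$ below depend only on $P$. By Lemma~\ref{lem:blow}, there are $s$ and $X_i$ such that
\[
H(x)=\sum_i\nabla^2P_i(x)\otimes X_i
\]
has a minor of order $s\rho$ that is a nonzero polynomial in $x$. Let $\Sigma(X)$ be the product of the $s\rho$ largest singular values of a matrix $X$. This is the norm of an exterior power, so it is submultiplicative. Choose a closed ball $\Omega\subset[-1,1]^d$ on which $\Sigma(H(x))\ge c$.

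Let a network with $n$ neurons have error at most $\eps$. Its activation patterns cover $\R^d$ by at most $2^n$ convex polyhedra, on each of which it is affine. One of them meets $\Omega$ in a set of volume at least $c2^{-n}$. By John's theorem, this set contains an ellipsoid $\{x_0+Ay:\|y\|_2\le1\}$ with
\[
|\det A|\ge c2^{-n},\qquad \|A\|\le1.
\]
On the unit ball, the polynomial $y\mapsto P_i(x_0+Ay)$ is within $\eps$ of an affine function. All norms on polynomials of bounded degree are equivalent, so $\|A^T\nabla^2P_i(x_0)A\|\le C\eps$. Hence $E=(A^T\otimes I)H(x_0)(A\otimes I)$ has norm at most $C\eps$. Since all singular values of $A^{-1}\otimes I$ are at least $1$,
\[
c\le\Sigma(H(x_0))\le\Sigma(A^{-1}\otimes I)^2\,\|E\|^{s\rho}\le|\det A|^{-2s}(C\eps)^{s\rho}.
\]
Therefore $2^{-n}\le C\eps^{\rho/2}$.
\end{proof}

\section{Sawtooth functions and multiplication with one neuron per bit}\label{sec:mult}
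In this section, we round a number $x$ and multiply a vector by the powers of the rounded value. At first we allow failure near a finite set of points $x$, provided that the network reports it. Throughout, $\sigma\in(0,1)$ is a fixed irrational number.

\begin{definition}\label{def:mult}
Let $D$ be a positive even integer. We say that there is a \emph{$(K,p,w)$-multiplier of size $n$ and denominator $D$} if the following holds for all $R,\tau>0$. Some network with at most $n$ neurons has outputs $Y_1,\dots,Y_p\in\R^w$ and $\gamma$, with $\gamma\in[0,1]$ for all inputs, such that for $(x,v)\in[0,1]\times[-R,R]^w$:
\begin{itemize}
\item[(a)] if $\gamma>0$, then $Y_l=\lfloor2^Kx\rfloor^l\,v$ for $1\le l\le p$;
\item[(b)] if $\dist(x,D^{-1}\Z)\ge\tau$, then $\gamma=1$.
\end{itemize}
We call $\gamma$ the \emph{certificate}.
\end{definition}

Note that $n$ and $D$ do not depend on $R$ or $\tau$. If $K\le K'$, then feeding $2^{K-K'}x$ into a $(K',p,w)$-multiplier gives a $(K,p,w)$-multiplier with the same size and denominator. In the next two lemmas we may therefore round $K$ up to a multiple of a fixed integer.

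\subsection{The first power: A perturbed sawtooth}
Let $g(x)=1-|2x-1|$ and $\langle y\rangle=\dist(y,2\Z)$. The $k$-fold composition $g_k$ costs $k$ neurons. On $[0,1]$ it equals $\langle2^kx\rangle$, which is the sum of the hierarchical basis functions of level $k$~\cite{HLX}. We will store the vector $v$ in small changes of the width of these hat functions.

\begin{lemma}\label{lem:one}
For $w\ge1$ and $\delta>0$, there is $C$ such that, for all large $K$, there is a $(K,1,w)$-multiplier of size at most $(1+\delta)K$ and denominator at most $2^{CK}$.
\end{lemma}
\begin{proof}
Fix an integer $h\ge2$ with $(3w+1)/h<\delta$. Put $m=h^w$, assume $K=mk$, and let $B=2^k$. Terms $O(1)$ depend only on $h$ and $w$. For $1\le j\le m$, write $m-j=\sum_{i=1}^wj_ih^{i-1}$ with $0\le j_i<h$. With $\lambda_i=B^{h^{i-1}}$, we have
\begin{equation}\label{eq:weights}
B^{m-j}=\prod_{i=1}^w\lambda_i^{j_i},\qquad\text{and we define}\qquad c_j(v)=\sum_{i=1}^w\lambda_i^{j_i}v_i.
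\end{equation}

\emph{Step 1: The sawtooth and its perturbation.}
Let $u_0=x$ and $u_j=g_k(u_{j-1})$. Choose even integers $t_j\in[0,B]$ and signs $r_j\in\{\pm1\}$ with
\begin{equation}\label{eq:fold}
Bu_{j-1}=t_j+r_ju_j.
\end{equation}
If $u_j\in\{0,1\}$, either sign $r_j$ is possible. Put $\pi_0=1$, $\pi_j=r_1\cdots r_j$ and $\omega_j=\pi_{j-1}t_j$. Induction gives
\begin{equation}\label{eq:digits}
B^jx=\sum_{l\le j}B^{j-l}\omega_l+\pi_ju_j.
\end{equation}
The network does not compute the $u_j$. For a small $\eta>0$, it computes instead
\[
\tilde u_0=x,\qquad \tilde u_j=e_j\,g_k(\tilde u_{j-1}/e_j),\qquad e_j=1+\eta c_j(v).
\]
Each step is the $k$-fold iterate of $y\mapsto e_j-|2y-e_j|$, so all steps together cost $K$ neurons. As $\eta\to0$, we have $\tilde u_j\to u_j$ uniformly on $[0,1]\times[-R,R]^w$.

\emph{Step 2: One checksum determines the signs.}
For $s\in\{\pm1\}^m$, let
\[
\Delta_s(x)=\Big|\Big\langle\tfrac12+B\sum_{j=1}^mu_{j-1}\Big\rangle-\Big\langle\tfrac12+\sum_{j=1}^ms_ju_j\Big\rangle\Big|,
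\qquad
\Delta=\min_{s\ne s'}\max(\Delta_s,\Delta_{s'}).
\]
By \eqref{eq:fold}, $\Delta_r=0$ for every possible choice of $r$. Thus $\Delta(x)>0$ implies that $r$ is unique, and so $0<u_j<1$ for $1\le j\le m$.

Suppose that $\Delta(x)=0$. Then $\Delta_s=0$ for some $s\ne r$, which means
\[
\sum_j(r_j-s_j)u_j\in2\Z\qquad\text{or}\qquad1+\sum_j(r_j+s_j)u_j\in2\Z.
\]
The second alternative is impossible for $s=-r$. In either case, $2\sum_{j\in A}r_ju_j\in\Z$ for a nonempty set $A$. By \eqref{eq:digits}, $u_j-\pi_jB^jx$ is an integer. It follows that $x\in D^{-1}\Z$, where
\[
D=2\prod_{0\ne\kappa\in\{0,\pm1\}^m}\Big|\sum_{j=1}^m\kappa_jB^j\Big|.
\]
No factor vanishes, since $B\ge2$, and $\log_2D\le1+3^m(K+1)$.

Define $\tilde\Delta_s$ and $\tilde\Delta$ by the same formulas with $\tilde u_j$ in place of $u_j$. The first bracket is common to all $s$. For small $\eta$, its argument lies in $[0,(m+1)B]$, so a sawtooth computes it with $k+O(1)$ neurons. The other brackets have arguments in $[-m-1,m+1]$, and everything else costs $O(1)$ neurons.

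By compactness, there is $\theta>0$ such that $\Delta(x)\ge4\theta$ whenever $\dist(x,D^{-1}\Z)\ge\tau$. Take $\eta$ so small that $|\tilde\Delta_s-\Delta_s|\le\theta$ for all $s$, and set
\[
\gamma=\clip(\tilde\Delta/\theta-2),\qquad\chi_s=\clip(2-\tilde\Delta_s/\theta).
\]
Then (b) holds. To prove (a), assume from now on that $\gamma>0$. Then $\Delta\ge\theta$, $\tilde\Delta_r\le\theta$, and $\tilde\Delta_s>2\theta$ for $s\ne r$. Hence $\chi_r=1$ and all other $\chi_s$ vanish.

On the compact set $\{\Delta\ge\theta\}$, the numbers $Bu_{j-1}$ stay at a positive distance from $\Z$. After decreasing $\eta$, the number $B\tilde u_{j-1}/e_j$ lies between the same two consecutive integers as $Bu_{j-1}$. Thus $\tilde u_j=r_j(B\tilde u_{j-1}-t_je_j)$, that is,
\begin{equation}\label{eq:y}
y_j:=\pi_{j-1}(B\tilde u_{j-1}-r_j\tilde u_j)=\omega_j+\eta\,\omega_jc_j(v).
\end{equation}
The network forms the expression defining $y_j$ for every candidate $s$ in place of $r$, multiplies it by $\chi_s$ using \eqref{eq:gate}, and sums over $s$. It obtains $\pi_mv$ in the same way. This costs $O(1)$ neurons.

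\emph{Step 3: Separating the products along lines.}
A \emph{line in direction $i$} is a set $\Lambda$ of $h$ indices $j$ whose digits $j_l$, $l\ne i$, are fixed. There are $wm/h$ lines in all. For such a line, put $S_\Lambda=\sum_{j\in\Lambda}\omega_j$ and $c_\Lambda(v)=\sum_{l\ne i}\lambda_l^{j_l}v_l$. By \eqref{eq:y},
\[
\sum_{j\in\Lambda}y_j=S_\Lambda+\eta\Big(S_\Lambda c_\Lambda(v)+v_i\sum_{j\in\Lambda}\lambda_i^{j_i}\omega_j\Big).
\]
Here $S_\Lambda$ is an integer with $|S_\Lambda|\le hB$. For small $\eta$, the second term has absolute value at most $1/4$. Lemma~\ref{lem:int} therefore gives $S_\Lambda$ and $S_\Lambda c_\Lambda(v)$ with $3k+O(1)$ neurons. An affine operation then gives $v_i\sum_{j\in\Lambda}\lambda_i^{j_i}\omega_j$.

Multiply this number by the constant $\prod_{l\ne i}\lambda_l^{j_l}$ and sum over the lines in direction $i$. By \eqref{eq:weights}, the result is $v_i\sum_jB^{m-j}\omega_j$. Since $0<u_m<1$, equation \eqref{eq:digits} shows that
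\[
\lfloor2^Kx\rfloor=\sum_{j=1}^mB^{m-j}\omega_j+\frac{\pi_m-1}2.
\]
Adding $(\pi_mv_i-v_i)/2$ thus gives the output required in (a). The number of neurons is
\[
K+k+\frac{3wmk}h+O(1)\le\Big(1+\frac{3w+1}h\Big)K+O(1).\qedhere
\]
\end{proof}

\subsection{Higher powers: Redundant digits}
Applying Lemma~\ref{lem:one} $p$ times would cost about $pK$ neurons. Instead, we cut $\lfloor2^Kx\rfloor$ into many blocks, append $p$ checksums, and multiply by each of these integers only once. The spanning property that makes this possible is familiar from box spline theory~\cite{DR}.

\begin{lemma}\label{lem:powers}
For $p,w\ge1$ and $\delta>0$, there is $C$ such that, for all large $K$, there is a $(K,p,w)$-multiplier of size at most $(1+\delta)K$ and denominator at most $2^{CK}$.
\end{lemma}
\begin{proof}
Fix $\delta'>0$ and an integer $M$ with $(1+\delta')(1+p/M)<1+\delta$. Choose linear forms $\ell_1,\dots,\ell_{M+p}$ on $\R^M$ such that any $M$ of them are independent. We take the first $M$ to be the coordinates and the others to have positive integer coefficients. This is possible because each new form has to avoid only finitely many hyperplanes.

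Write $\ell_A=\prod_{i\in A}\ell_i$. If $|A|<p$, the forms $\ell_i$ with $i\notin A$ span all linear forms. Hence any linear form times $\ell_A$ is a combination of the products $\ell_{A\cup\{i\}}$, $i\notin A$. By induction on the degree, the span of the $\ell_A$ contains all polynomials of degree at most $p$.

Assume $K=MK_0$, and define
\[
x_0=x,\qquad T_i=\lfloor2^{K_0}x_{i-1}\rfloor,\qquad x_i=2^{K_0}x_{i-1}-T_i\qquad(1\le i\le M).
\]
Then $\lfloor2^Kx\rfloor=\sum_i2^{K_0(M-i)}T_i$ is linear in $T=(T_1,\dots,T_M)$. It therefore suffices to compute all vectors $\ell_A(T)\,(1,v)$.

We do so in $M+p$ steps. After step $i$, the list contains these vectors for all $A\subseteq\{1,\dots,i\}$. Step $i$ multiplies the previous list by $\ell_i(T)$ and appends the result. The list never has more than $w'=2^{M+p}(w+1)$ entries, so we use Lemma~\ref{lem:one} with $w'$ and $\delta'$, padding with zeros. We take its parameter $R$ larger than all correct entries.

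For $i\le M$, we feed $x_{i-1}$ and the list into a $(K_0,1,w')$-multiplier, whose denominator we call $D_0$. The new list contains $T_i$, so $x_i$ is available. For $i>M$, the number $\ell_i(T)$ is an integer in $[0,2^{K_1})$, where $K_1=K_0+O(1)$. We feed $2^{-K_1}(\ell_i(T)+\sigma)$ and the list into a $(K_1,1,w')$-multiplier. This scalar input takes finitely many values, all irrational. With a small enough tolerance in (b), the last $p$ steps are thus correct whenever the first $M$ are.

Let $\gamma$ be the minimum of the first $M$ certificates, and let $D=2^KD_0$. Property (a) follows by induction on the steps. Since $x_{i-1}-2^{K_0(i-1)}x$ is an integer,
\[
\dist(x_{i-1},D_0^{-1}\Z)\ge\dist(x,D^{-1}\Z),
\]
and (b) also follows by induction. The size is at most $(1+\delta')(M+p)K_0+O(1)$, which is below $(1+\delta)K$ for large $K$.
\end{proof}

\subsection{Can the exceptional points be removed?}
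A multiplier fails only when its input is extremely close to a fraction with $O(K)$ bits. No further digits need to be read in that case, and Lemma~\ref{lem:int} can finish the computation. We will let many multipliers share one such reserve network.

\begin{theorem}\label{thm:module}
For $p,w\ge1$ and $\delta>0$, there is $L_0$ with the following property. For every $L\ge L_0$ and $R>0$, some network with at most $(1+\delta)L$ neurons has outputs $Y^0,Y^1\in\R^{(p+1)w}$ and $\gamma^0,\gamma^1\in[0,1]$ such that, for every $(x,v)\in[0,1]\times[-R,R]^w$:
\begin{itemize}
\item[(i)] if $\gamma^\alpha>0$, then $Y^\alpha=(v,av,\dots,a^pv)$ for some $a=a(x,v,\alpha)$ with $|a-x|\le2^{-L}$;
\item[(ii)] $\gamma^0=1$ or $\gamma^1=1$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $w'=(p+1)(w+1)$, and let $C$ be the constant of Lemma~\ref{lem:powers} for $p$, $w'$ and $\delta/2$. Let $M$ be an integer, to be fixed at the end independently of $L$. Set $K=\lceil L/M\rceil+1$ and $\beta=2^{1-K}$, so that $\beta^M\le2^{-L}$. We use $M$ copies of a $(K,p,w')$-multiplier with denominator $D\le2^{CK}$.

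\emph{Step 1: The main computation.}
Starting from $z_0=x$ and $a_0=0$, define
\[
t_i=\lfloor2^Kz_{i-1}\rfloor,\qquad
z_i=\frac{2^Kz_{i-1}-t_i+\sigma}2,\qquad
a_i=a_{i-1}+\beta^{i-1}2^{-K}(t_i-\sigma).
\]
Then $z_i\in[0,1]$, $x=a_i+\beta^iz_i$ and $|a_i|\le1$. Let $Z_i=\big(a_i^l\,(1,v)\big)_{0\le l\le p}\in\R^{w'}$. By the binomial theorem, $Z_i$ is a linear function of the vectors $t_i^lZ_{i-1}$, $0\le l\le p$, and $t_i$ is one of their entries.

Stage $i$ of the network applies the multiplier to its versions of $z_{i-1}$ and $Z_{i-1}$ and performs these affine updates. Call its certificate $\gamma_i$, and put $\mu_0=1$, $\mu_i=\min(\gamma_1,\dots,\gamma_i)$ and $\mu=\mu_M$. If $\mu_i>0$, the first $i$ stages are correct. We read $Y^0$ from the output of stage $M$. If $\mu>0$, it has the form in (i) with $a=a_M$.

\emph{Step 2: Only one stage needs repair.}
For $i\le j\le M$, the recursion gives
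\[
z_j-\beta^{-(j-i+1)}z_{i-1}-\nu_{j-i}\,\sigma\in\tfrac12\Z,\qquad \nu_k=\tfrac12\sum_{l=0}^k\beta^{-l}.
\]
The numbers $\nu_k\sigma$ are irrational, and $D$ does not depend on the tolerance $\tau$. We can thus choose $\tau\le\min(2^{-L},1/(4D))$ so small that
\[
\dist(\nu_k\sigma,D^{-1}\Z)\ge(1+\beta^{-M})\tau\qquad(0\le k<M).
\]
Since $D$ is even and $\beta^{-1}$ is an integer, it follows that
\begin{equation}\label{eq:sep}
\dist(z_{i-1},D^{-1}\Z)<\tau\quad\Longrightarrow\quad\dist(z_j,D^{-1}\Z)\ge\tau\quad(i\le j\le M).
\end{equation}
Suppose that $\mu<1$, and let $i_*$ be the first index with $\gamma_{i_*}<1$. This stage has correct inputs, so $\dist(z_{i_*-1},D^{-1}\Z)<\tau$ by (b). If $\gamma_{i_*}>0$, its outputs are correct too. Then \eqref{eq:sep} shows inductively that all later certificates equal $1$. Whether or not $\gamma_{i_*}$ vanishes, we conclude that
\[
\mu_i=1\quad(i<i_*),\qquad\mu_i=\mu\quad(i\ge i_*).
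\]

\emph{Step 3: The reserve computation.}
Put $b_i=\clip(4-4\mu_i)-\clip(4-4\mu_{i-1})$, and suppose that $\mu\le3/4$. Then $b_{i_*}=1$ and all other $b_i$ vanish. All values computed so far, correct or not, are bounded on the compact input set. Hence \eqref{eq:gate} selects $z_{i_*-1}$ and $Z_{i_*-1}$ from the inputs of the $M$ stages.

The number $Dz_{i_*-1}$ is within $D\tau\le1/4$ of an integer $S\in[0,D]$. Applying Lemma~\ref{lem:int} $p$ times gives $S^lZ_{i_*-1}$ for $0\le l\le p$. This takes at most $C'K$ neurons, where $C'$ depends only on $p$, $w$ and $\delta$. The point
\[
a=a_{i_*-1}+\beta^{i_*-1}S/D
\]
satisfies $|a-x|\le\tau\le2^{-L}$. The list $(v,av,\dots,a^pv)$ is a linear function of the vectors $S^lZ_{i_*-1}$, with coefficients that depend only on $i_*$. We form it for each possible $i_*$ and select with the $b_i$ once more. This defines $Y^1$.

Now $\gamma^0=\clip(2\mu)$ and $\gamma^1=\clip(3-4\mu)$ satisfy (i) and (ii). The number of neurons is at most
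\[
M(1+\delta/2)K+C'K+O(Mw')=\big(1+\delta/2+C'/M\big)L+O(1),
\]
where the last term is bounded independently of $L$ and $R$. It remains to fix $M>2C'/\delta$.
\end{proof}

\section{Sharp approximation properties for polynomial maps}\label{sec:main}
We now apply Theorem~\ref{thm:module} to one coordinate at a time. The subspaces in \eqref{eq:rho} tell us which coordinates to read with full precision, which with half precision, and which not at all.

\subsection{The upper bound and the exact constants}
\begin{theorem}\label{thm:up}
For every fixed polynomial map $P:\R^d\to\R^q$, the networks \eqref{eq:net} satisfy
\[
\limsup_{\eps\to0}\frac{n_\eps(P)}{\log_2(1/\eps)}\le\frac{\rho_+(P)}2\le\frac d2.
\]
\end{theorem}
\begin{proof}
We may assume that $P$ has degree $p\ge2$. Let $U\subseteq W$ attain the minimum that defines $\rho_+(P)$. After an affine change of variables, the domain lies in $[0,1]^d$, and $x=(x',x'',x''')$ with $W=\{x'=0\}$ and $U=\{x'=0,\ x''=0\}$. The derivatives of $P$ with respect to $x'''$ then depend only on $x'$. Thus
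\[
P(x)=Q(x',x'')+G(x')\,x'''
\]
for a polynomial map $Q$ and a polynomial matrix $G$. For $a=(a',a'')$, set
\[
P^a(x)=Q(a)+\nabla Q(a)\big((x',x'')-a\big)+G(a')\,x'''.
\]
By Taylor's theorem, there is $C_0$, depending only on $P$, such that
\begin{equation}\label{eq:taylor}
\|a'-x'\|_\infty\le4^{-L},\quad\|a''-x''\|_\infty\le2^{-L}
\quad\Longrightarrow\quad\|P^a(x)-P(x)\|_\infty\le C_04^{-L}.
\end{equation}
Let $e=\codim U$ be the number of entries of $a$. The vector $P^a(x)$ is a fixed linear function of the list
\begin{equation}\label{eq:list}
\big(a_1^{l_1}\cdots a_e^{l_e}\,(1,x)\big)_{0\le l_1,\dots,l_e\le p}.
\end{equation}

Fix $\delta>0$. Apply Theorem~\ref{thm:module} to $x_1,\dots,x_e$ in turn, with precision parameter $2L$ for the entries of $x'$ and $L$ for those of $x''$. In the first application, $v=(1,x)$. In each later one, $v$ consists of \emph{both} lists $Y^0,Y^1$ of the preceding application. The dimensions of these vectors do not depend on $L$. The vectors are bounded by continuity, even where they are incorrect, and the bound $R$ does not affect the neuron count.

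The final output consists of $2^e$ lists, indexed by $\alpha\in\{0,1\}^e$. Let $\gamma_i^0,\gamma_i^1$ be the certificates of the $i$-th application, and put $\gamma_\alpha=\min_i\gamma_i^{\alpha_i}$. By (i), if $\gamma_\alpha>0$, then list $\alpha$ has the form \eqref{eq:list} for a point $a$ as in \eqref{eq:taylor}. A linear function $F_\alpha$ of this list is then within $C_04^{-L}$ of $P(x)$. By (ii), at every $x$ some $\gamma_\alpha$ equals $1$.

Choose $\Gamma\ge\max_\alpha\sup_{[0,1]^d}\|F_\alpha-P\|_\infty$ and define, componentwise,
\[
F=\max_\alpha\big(F_\alpha-\Gamma(1-\gamma_\alpha)\big).
\]
A term with $\gamma_\alpha=0$ is at most $P$. A term with $\gamma_\alpha>0$ is at most $P+C_04^{-L}$, and a term with $\gamma_\alpha=1$ is at least $P-C_04^{-L}$. Hence $\|F-P\|_\infty\le C_04^{-L}$ on the whole domain. The number of neurons is at most
\[
(1+\delta)L\,\big(2\codim W+\dim W-\dim U\big)+O(1)=(1+\delta)\rho_+(P)L+O(1).
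\]
Take $L=\lceil\frac12\log_2(C_0/\eps)\rceil$, let $\eps\to0$, and then let $\delta\to0$.
\end{proof}

Combining Theorems~\ref{thm:low} and~\ref{thm:up} gives our main result.

\begin{corollary}\label{cor:main}
Let $P$ be a polynomial map on $\R^d$ with $\rho_-(P)=\rho_+(P)=\rho$. Then, for the networks \eqref{eq:net},
\[
n_\eps(P)=\Big(\frac\rho2+o(1)\Big)\log_2\frac1\eps\qquad(\eps\to0).
\]
This applies to every quadratic map, with $\rho$ the noncommutative rank of its Hessians. It also applies, with $\rho=d$, whenever a linear combination of the components of $P$ has a nonsingular Hessian at some point.
\end{corollary}

For quadratic maps with rational coefficients, the constant can thus be computed in deterministic polynomial time~\cite{GGOW,IQS}.

\subsection{Examples}
\paragraph{Monomials.}
Let $P=x_1^{k_1}\cdots x_d^{k_d}$, with all $k_i\ge1$ and degree $p\ge2$. The Hessian at $(1,\dots,1)$ is $kk^T-\operatorname{diag}(k)$, with determinant $(-1)^d(1-p)\prod_ik_i\ne0$. The exact cost is $d/2$ neurons per bit. The fixed-width bound in~\cite{HLX} is $6(p-1)$.

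\paragraph{Matrix products.}
Let $P(A,B)=AB$ with $A\in\R^{a\times b}$ and $B\in\R^{b\times c}$, and assume by symmetry that $c\le a$. Taking $U=W=\{B=0\}$ gives $\rho\le2bc$. The form $\sum_{i\le c}(AB)_{ii}$ has a Hessian of rank $2bc$. The exact cost is therefore $b\min(a,c)$ neurons per bit. For $k\times k$ matrices this is $k^2$, whereas the entrywise construction of~\cite{KPRS} uses $k^3$ multiplication networks. For a matrix--vector product it is $b$, for any fixed number of rows.

\paragraph{The cross product.}
Let $P(x,y)=x\times y$ on $\R^6$. Every nonzero linear combination of the components has a Hessian of rank $4$, and so costs $2$ neurons per bit. The three Hessians satisfy $\sum_iH_i^2=2I$. Suppose that $U^TH_iW=0$ for all $i$, and let $\Pi$ and $\Pi'$ be the orthogonal projections onto $W$ and $U^\perp$. In the Frobenius norm,
\[
2\dim W=\sum_i\|H_i\Pi\|^2=\sum_i\|\Pi'H_i\Pi\|^2\le\sum_i\|\Pi'H_i\|^2=2\codim U.
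\]
Hence $\rho=6$, and the exact cost is $3$ neurons per bit. The noncommutative rank in Corollary~\ref{cor:main} therefore cannot be replaced by the largest ordinary rank of a combination of the Hessians.

\paragraph{A degenerate cubic.}
Perazzo's cubic $x_1y^2+x_2yz+x_3z^2$ has five variables and a Hessian of generic rank $4$. Taking $U=W=\{y=z=0\}$ gives $\rho_+\le4$. Its exact cost is $2$ neurons per bit, which is less than $d/2$.

\section{Concluding remarks}\label{sec:end}
The rigidity theorem of~\cite{HLX} says that the sawtooth functions span no smooth function beyond the quadratics. We have seen that a small perturbation of them, supported by a vanishing fraction of extra neurons, reaches the optimal exponential rate for all quadratic maps and all polynomials with a somewhere nonsingular Hessian. Since the lower bound holds for every feedforward ReLU architecture, the leading constants for these maps cannot be improved further.

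Three questions remain open here. First, when $\rho_-(P)<\rho_+(P)$, our bounds do not determine the constant. Second, the construction needs skip connections between hidden layers and very large weights, so it does not give the best constants for plain networks or for the fixed-width class of~\cite{HLX}. Third, we have made no attempt to optimize the $o(1)$ term, and we do not know at which accuracy the savings begin.

\begin{thebibliography}{99}
\bibitem{BMM} P.~Bartlett, V.~Maiorov and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10, 1998.
\bibitem{DR} N.~Dyn and A.~Ron. Local approximation by certain spaces of exponential polynomials, approximation order of exponential box splines, and related interpolation problems. \emph{Trans. Amer. Math. Soc.} 319, 1990.
\bibitem{EW} W.~E and Q.~Wang. Exponential convergence of the deep neural network approximation for analytic functions. \emph{Sci. China Math.} 61, 2018.
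\bibitem{EPGB} D.~Elbr\"achter, D.~Perekrestenko, P.~Grohs and H.~B\"olcskei. Deep neural network approximation theory. \emph{IEEE Trans. Inform. Theory} 67, 2021.
\bibitem{FR} M.~Fortin and C.~Reutenauer. Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank. \emph{S\'em. Lothar. Combin.} 52, 2004.
\bibitem{GGOW} A.~Garg, L.~Gurvits, R.~Oliveira and A.~Wigderson. Operator scaling: theory and applications. \emph{Found. Comput. Math.} 20, 2020.
\bibitem{Gre} P.~Gressman. On the Oberlin affine curvature condition. \emph{Duke Math. J.} 168, 2019.
\bibitem{HLX} J.~He, L.~Li and J.~Xu. ReLU deep neural networks from the hierarchical basis perspective. arXiv:2105.04156, 2021.
\bibitem{HZ} W.~Huang and H.~Zhang. Neural approximation by function composition: rigidity and doubly exponential convergence. arXiv:2609.25874, 2026.
\bibitem{IQS} G.~Ivanyos, Y.~Qiao and K.~V.~Subrahmanyam. Constructive non-commutative rank computation is in deterministic polynomial time. \emph{Comput. Complexity} 27, 2018.
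\bibitem{KPRS} G.~Kutyniok, P.~Petersen, M.~Raslan and R.~Schneider. A theoretical analysis of deep neural networks and parametric PDEs. \emph{Constr. Approx.} 55, 2022.
\bibitem{LS} S.~Liang and R.~Srikant. Why deep neural networks for function approximation? \emph{ICLR}, 2017.
\bibitem{LSYZ} J.~Lu, Z.~Shen, H.~Yang and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53, 2021.
\bibitem{Nag} T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.
\bibitem{Pan} V.~Pan. How can we speed up matrix multiplication? \emph{SIAM Review} 26, 1984.
\bibitem{SS} I.~Safran and O.~Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. \emph{ICML}, 2017.
\bibitem{Tel} M.~Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101, 2015.
\bibitem{Win} S.~Winograd. A new algorithm for inner product. \emph{IEEE Trans. Computers} C-17, 1968.
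\bibitem{Yar} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.
\end{thebibliography}
\end{document}
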